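# Local Convergence and Attraction Basins of Jarratt-Like Iterations at Regular, Nearly Singular and Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Kumar and Argyros proved that three sixth order Jarratt-like methods converge in a ball around a solution at which the derivative is invertible. We strengthen this theorem in Banach spaces, still imposing conditions on the first derivative only. At a regular solution, their center condition alone gives an explicit and strictly larger radius. Near a simple fold, where the convergence ball can be arbitrarily small, the methods converge from a sector whose size does not depend on the distance to singularity. At a singular solution, we assume that the operator is approximated by a model with homogeneous components, of any positive integer degrees, which is nondegenerate along a direction where the components of lower degree vanish. Under a Dini condition on the approximation error, which cannot be weakened in general, the methods converge from a sector with an exact linear ratio. In finite dimensions, if this model is polynomial with degrees in $\{1,k\}$, the basin of attraction has density one.

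**Keywords:** Jarratt-like methods; local convergence; singular solution; basin of attraction; Banach space

**MSC:** 65J15; 65H10; 47J25; 49M15

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open, and let $H:D\to Y$ be continuously Fréchet differentiable. We wish to approximate a solution $\delta$ of
$$H(x)=0. \tag{1}$$

Jarratt [2] raised the order of Newton's method by evaluating the derivative again at two thirds of the Newton step. Alzahrani et al. [3] built a sixth order family on this idea. With $A=H'(x_n)$, $B=H'(y_n)$ and $C=A^{-1}B$, the members considered here are
$$\begin{cases}y_n=x_n-\frac23A^{-1}H(x_n),\\ z_n=x_n-W(C)A^{-1}H(x_n),\\ x_{n+1}=z_n-V(C)A^{-1}H(z_n),\end{cases}\tag{2}$$
where $V(c)=\frac6{1+c}-2$ and $W$ is one of the following functions.

**Method-I:** $W_{I}(c)=\frac{12}{(1+c)^2}-\frac9{1+c}+\frac52$.

**Method-II:** $W_{II}(c)=\frac9{1+c}+\frac32(1+c)-\frac{13}2$.

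**Method-III:** $W_{III}(c)=\frac12+\frac1{3c-1}$.

Sharma, Kumar and Argyros [1, Theorems 1–3] gave a convergence ball for each method. They assume that $H'(\delta)$ is invertible and that
$$\|H'(\delta)^{-1}(H'(x)-H'(\delta))\|\le\xi_0(\|x-\delta\|). \tag{3}$$
They also require a modulus of continuity $\xi$ for $H'(\delta)^{-1}H'$ and a bound $\xi_1$ for its norm. Later work on Jarratt-like methods, such as [4], recovers the order from three derivatives, again in a ball around a regular solution. Center conditions alone have been used for other methods; see [5].

Such results have two limitations. First, the ball cannot contain a second solution, so it shrinks to a point when two solutions merge. Second, nothing is asserted when $H'(\delta)$ is singular. For instance, [1, Example 4] considers the root $\delta=0$ of
$$f(x)=x^3\ln x^2+x^5-x^4,\qquad f(0)=0. \tag{4}$$
Since $f'(0)=0$, the theorems of [1] do not in fact apply there.

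For Newton's method these questions are classical. Convergence from a sector at a singular solution goes back to Reddien [6] and Decker, Keller and Kelley [7], and domains of density one are due to Griewank [8]. Decker and Kelley [9] treated nearly singular solutions, and the smoothness was lowered in [10,11]. Shamanskii-like and Broyden iterations are studied in [12,13]. We borrow from this literature the use of sectors and the idea that one step brings almost every point close to the kernel. Splitting the equations by degree comes from $p$-regularity theory [14].

We know of no corresponding results for (2). The main difficulty is that $C$ does not tend to $I$ at a singular solution. The cancellations behind the sixth order disappear, and the stability of the direction of approach depends on the weights $W$ and $V$.

Section 2 treats regular, nearly singular and singular solutions in Theorems 1, 2 and 3. Section 3 contains examples, Section 4 estimates the basins of attraction, and Section 5 concludes.

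## 2. Local Convergence Analysis

We write $U(x,r)$ for an open ball and give products of spaces the maximum norm. One application of (2) is called a *step*. Steps do not change when $H$ is multiplied on the left by an isomorphism, and they commute with invertible affine changes of variable.

With $c=1-e$ we have
$$W_{I}=1+\frac{3e(2+e)}{2(2-e)^2},\quad W_{II}=1+\frac{3e(1+e)}{4-2e},\quad W_{III}=1+\frac{3e}{4-6e},\quad V=1+\frac{3e}{2-e}. \tag{5}$$
Hence all four functions decrease for $c\in[\frac12,1]$, and on this interval
$$1\le V\le2,\qquad 1\le W\le W_{III}\le\tfrac52,\qquad W_{I},W_{II}<2. \tag{6}$$

### 2.1. Convergence at a Regular Solution

For integers $i,j\ge0$ put $N=i+j$, and let $[\,\cdot\,]$ be $1$ or $0$ according as the enclosed statement is true or false. Define $\psi_{ij}=3\cdot2^{-N}-2[j=0]$ and
$$\varphi_{ij}=\begin{cases}2^{-N}(3j-3i-\frac32)+\frac52[j=0]&\text{(Method-I)},\\ \frac92\,2^{-N}+\frac{3N-7}2[j=0]-\frac32[j=1]&\text{(Method-II)},\\ \frac12[j=0]+\frac12(-\frac12)^i(\frac32)^j&\text{(Method-III)}.\end{cases}$$
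Set
$$\Phi(a,b)=\sum_{i,j}\binom Ni|\varphi_{ij}|a^ib^j,\qquad \Psi(a,b)=\sum_{i,j}\binom Ni|\psi_{ij}|a^ib^j.$$

Let $\xi_0\ge0$ be nondecreasing. For $t\ge0$ write $a=\xi_0(t)$, $\bar a=\int_0^1\xi_0(\theta t)\,d\theta$ and $b=\xi_0(g_1(t)t)$, where
$$g_1(t)=\frac13+\frac{2(a+\bar a)}{3(1-a)},\quad g_2(t)=(1+\bar a)\Phi(a,b)-1,\quad g_3(t)=g_2(t)\big((1+\bar a)\Psi(a,b)-1\big). \tag{7}$$
These functions are nondecreasing while $a<1$. Let $r$ be the supremum of those $t$ for which $a,g_1,g_2,g_3$ are all less than $1$.

**Lemma 1.** *Let $A=I-P$ and $B=I-Q$, where $\|P\|\le a<1$, $\|Q\|\le b\le a$ and $\Phi(a,b)<\infty$. Then the inverses in (2) exist, and*
$$\|W(C)A^{-1}-I\|\le\Phi(a,b)-1,\qquad\|V(C)A^{-1}-I\|\le\Psi(a,b)-1.$$

**Proof.** Put $S=(I-\frac{P+Q}2)^{-1}$. Then $V(C)A^{-1}=3S-2A^{-1}$. For the three methods, $W(C)A^{-1}$ equals respectively
$$3SAS-\tfrac92S+\tfrac52A^{-1},\qquad \tfrac92S+\tfrac32A^{-1}BA^{-1}-5A^{-1},\qquad \tfrac12A^{-1}+\tfrac12\big(I-\tfrac{3Q-P}2\big)^{-1}.$$
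For Method-III, finiteness of $\Phi$ implies $a+3b<2$. Thus every inverse has an absolutely convergent Neumann series. After expansion, a word with $i$ letters $P$ and $j$ letters $Q$ has coefficient $\varphi_{ij}$ in $W(C)A^{-1}$ and $\psi_{ij}$ in $V(C)A^{-1}$. Since $\varphi_{00}=\psi_{00}=1$, the bounds follow. □

**Theorem 1.** *Suppose that $H'(\delta)$ is invertible and that (3) holds on $U(\delta,\rho)\subseteq D$ for some $\rho\le r$.*

*(a) For each $x_0\in U(\delta,\rho)$, the iteration (2) is well defined, stays in this ball and converges to $\delta$. With $t_n=\|x_n-\delta\|$,*
$$\|y_n-\delta\|\le g_1(t_n)t_n,\qquad\|z_n-\delta\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n. \tag{8}$$

*(b) If $\xi_0(t)=L_0t$, then $r>1/(4L_0)$.*

*(c) If the hypotheses of Theorem 1, 2 or 3 of [1] hold, then (3) holds with $\min\{\xi_0,\xi\}$, and the resulting $r$ is strictly larger than the radius given there.*

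**Proof.** (a) We may assume $\delta=0$ and $H'(0)=I$. Let $\|x\|=t<\rho$. Then $A=I-P$ and $H(x)=x+h$, with $\|P\|\le a$ and $\|h\|\le\bar at$. The identity
$$y=\tfrac13x-\tfrac23A^{-1}(Px+h)$$
gives the first estimate, and therefore $\|B-I\|\le b\le a$. Lemma 1, applied to
$$z=(I-W(C)A^{-1})x-W(C)A^{-1}h,$$
gives the second. Since $\|z\|\le t$, we have $\|H(z)-z\|\le\bar a\|z\|$, and the same argument gives the third. By induction, $t_n\le g_3(t_0)^nt_0$.

(b) Let $c_N$ be the coefficient of $a^N$ in $\Phi(a,a)$. For each method, $c_1=1$, $c_2=\frac52$ and $c_3\le\frac{53}8$. For $N\ge4$, the three methods have $c_N\le3N+4$, $c_N\le3N+1$ and $c_N\le2^{N-1}+\frac12$ respectively, so $c_N\le2^N$. Hence, for $b\le a<\frac12$,
$$\Phi(a,b)\le1+a+\frac52a^2+\frac{53}8a^3+\frac{16a^4}{1-2a},\qquad\Psi(a,b)\le\frac5{1-a}-\frac6{1-a/2}+2.$$
Substitution in (7) gives Table 1, whose second row proves (b).

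**Table 1.** Upper bounds valid for all three methods.

| $a\le$ | $\bar a\le$ | $g_1<$ | $g_2<$ | $g_3<$ |
|---|---|---|---|---|
| 0.23 | 0.23 | 0.74 | 0.88 | 0.98 |
| 0.25 | 0.125 | 0.67 | 0.84 | 0.87 |
| 0.28 | 0.044 | 0.64 | 0.93 | 0.98 |

(c) The first assertion follows by taking one point equal to $\delta$ in the condition involving $\xi$. Form $a$ and $\bar a$ from $\min\{\xi_0,\xi\}$. Let $\hat g_2,\hat g_3$ be the second and third majorant functions of [1, Section 2]. Necessarily $\xi_1\ge1$, so their definitions give, for each method,
$$\hat g_2\ge\frac1{1-a}\Big(\bar a+\frac{3a}{4-2a}\Big),\qquad \hat g_3\ge\Lambda(a)\hat g_2,\qquad\Lambda(a)=1+\frac{1+a}{(1-a)(1-a/2)}.$$
At the radius of [1] we have $\hat g_3\le1$, and therefore
$$\bar a\le M(a):=\frac{1-a}{\Lambda(a)}-\frac{3a}{4-2a}.$$
The function $M$ decreases, with $M(0.23)<0.08$, $M(0.25)<0.044$ and $M(0.28)<0$. As $\bar a\le a$, some row of Table 1 applies at that radius. The moduli in [1] are continuous, so $g_1,g_2,g_3<1$ also slightly beyond it. □

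**Remark 1.** If $\xi_0(t)=O(t^p)$ with $0<p\le1$, then $g_3(t)=O(t^{2p})$, so (8) gives order at least $1+2p$. The uniqueness statement of [1] uses only (3) and is unchanged.

### 2.2. Comparison with a Model

Let $Z$ be a Banach space and let $G:X\to Z$ be of class $C^1$, with $G(0)=0$. Denote by $T(w)$ the result of a step for $G$ from $w$. We call $w$ *good* if this step is defined and $G$ is $C^2$ near $w$ and near the first intermediate point $y$.

If a component $G_i$ of $G$ is linear, then $G_iC=G_i$ and $G_iA^{-1}G(x)=G_ix$. Since $W(1)=1$, it follows that $G_iz=0$, and then
$$G_iT(w)=0. \tag{9}$$

**Lemma 2.** *Let $w$ be good, and let $\varrho$ exceed the norms of $w$ and of the intermediate points $y,z$. There are a neighborhood $\mathcal V$ of $w$ and constants $K,\varepsilon_0>0$ with the following properties.*

*The map $T$ is $C^1$ and $K$-Lipschitz on $\mathcal V$. Suppose that $t>0$, that $U(\delta,\varrho t)\subseteq D$, and that an isomorphism $R:Y\to Z$ satisfies*
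$$\|RH'(\delta+tx)-G'(x)\|\le\varepsilon\le\varepsilon_0\qquad(\|x\|<\varrho).$$
*Then for each $w'\in\mathcal V$ the step for $H$ from $\delta+tw'$ is defined, and its result $x^+$ satisfies*
$$\|(x^+-\delta)/t-T(w')\|\le K\varepsilon.$$

*The choices can be made uniformly for a family $(1-\lambda)G^0+\lambda G^1$, with $\lambda$ in a compact interval, if the assumptions hold for each member.*

**Proof.** By invariance we may replace $H$ by $F(x)=RH(\delta+tx)/t$. On $U(0,\varrho)$ we have $\|F'-G'\|\le\varepsilon$ and $\|F-G\|\le\varrho\varepsilon$.

Carry out the formulas (2) from $w'$ with the four data
$$G(w')+f_1,\qquad G'(w')+E_1,\qquad G'(y)+E_2,\qquad G(z)+f_2.$$
The three resulting points are $C^1$ functions of $(w',f_1,E_1,E_2,f_2)$ near $(w,0,0,0,0)$. They are thus Lipschitz on a neighborhood of this point, which we choose so small that $w',y,z\in U(0,\varrho)$. The step for $F$ is obtained by inserting successively the actual errors, each of norm at most $\max\{1,\varrho\}\varepsilon$. This proves the estimate. For a family, include $\lambda$ among the variables and use compactness. □

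### 2.3. Convergence at a Nearly Singular Solution

Let $X=Y=\mathbb R\times X_1$. Write $x=(\alpha,h)$, $\ell x=\alpha$, $\Pi x=h$ and $H=(H_0,H_1)$. Fix a continuous quadratic form $\Gamma$ on $X$ with $\Gamma(1,0)=1$. For $\sigma\ge0$ and $U(\delta,\rho)\subseteq D$, consider the conditions
$$\|H_0'(\delta+x)-\sigma\ell-\Gamma'(x)\|\le\varepsilon(\sigma+\|x\|),\qquad\|H_1'(\delta+x)-\Pi\|\le\varepsilon\qquad(\|x\|<\rho). \tag{10}$$
Here $\sigma$ measures how far $H'(\delta)$ is from being singular.

**Theorem 2.** *There are $\varepsilon,\gamma\in(0,1)$, depending only on $\Gamma$, such that the following holds for all $\sigma\ge0$ and $\rho>0$. If $H$ satisfies (10), then (2) is well defined from every point*
$$x_0=\delta+(\alpha,h),\qquad0<\alpha<\rho/2,\qquad\|h\|\le\gamma\alpha,$$
*and $\|x_{n+1}-\delta\|\le\frac23\|x_n-\delta\|$ for all $n$.*

**Proof.** *Points close to $\delta$.* Choose $a_*>0$ so small that the constant function $\xi_0\equiv a_*$ gives $g_1,g_2<1$ and $g_3\le\frac23$. If $\sigma>0$ and $\|x\|<\min\{\rho,c\sigma\}$, then
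$$\|\operatorname{diag}(\sigma^{-1},I)H'(\delta+x)-I\|\le\varepsilon(1+c)+c\|\Gamma''\|.$$
Fix $c>0$ and an upper bound for $\varepsilon$, depending only on $\Gamma$, so that this makes $H'(\delta)$ invertible and implies (3) with $\xi_0\equiv a_*$. Theorem 1 then applies as soon as an iterate enters $U(\delta,\min\{\rho,c\sigma\})$.

*The model step.* Consider now a point of the sector with $\alpha\ge c\sigma$. Put
$$\lambda=\frac\sigma{\sigma+\alpha}\le\frac1{1+c},\qquad R=\operatorname{diag}\Big(\frac1{\sigma+\alpha},I\Big),\qquad G^\lambda=(\lambda\ell+(1-\lambda)\Gamma,\ \Pi).$$
By (10), $\|RH'(\delta+\alpha x)-(G^\lambda)'(x)\|\le2\varepsilon$ for $\|x\|<2$.

On the line $\mathbb R\times\{0\}$, the derivative of $G^\lambda$ is block triangular, with second diagonal block $I$. The step from $(1,0)$ therefore reduces to the scalar step from $1$ for $s\mapsto\lambda s+(1-\lambda)s^2$.

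Let $\tau=(1-\lambda)/(2-\lambda)\in(0,\frac12]$. The Newton correction is $1-\tau$, and the scalar value of $C$ is $1-\frac43\tau(1-\tau)\in[\frac23,1]$. Hence $(1,0)$ is good. By (5) and (6), $V\le1+2\tau$ and
$$\tau^3\le\frac{\tau^3}{1-2\tau+2\tau^2}=1-(1-\tau)W_{III}\le z\le\tau.$$
The result of the step is $(\alpha^+,0)$, where $\alpha^+=z\,[1-V\cdot(1-2\tau+\tau z)]$. Thus
$$\tfrac12\ge\alpha^+\ge\tau^3\big[1-(1+2\tau)(1-\tau)^2\big]\ge2\tau^5. \tag{11}$$
In particular, $\alpha^+\ge2c_0$ for some $c_0>0$ and all $\lambda\in[0,1/(1+c)]$.

*Invariance of the sector.* Apply Lemma 2 to this family with $\varrho=2$. Choose $\gamma<1$ so that, for $\|h'\|\le\gamma$, the point $(1,h')$ lies in $\mathcal V$ and the first component of its model step lies in $[\frac32c_0,\frac35]$. The second component is zero by (9). Finally choose $\varepsilon$ so that $2\varepsilon\le\varepsilon_0$ and
$$2K\varepsilon\le\min\{\gamma c_0,\ c_0/2,\ 1/15\}.$$
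The next iterate for $H$ is then $\delta+\alpha(\alpha'',h'')$, with $c_0\le\alpha''\le\frac23$ and $\|h''\|\le\gamma\alpha''$. It lies in the sector again, and induction completes the proof. □

**Remark 2.** Condition (10) holds uniformly near every simple fold. Let $H_*$ be $C^2$ near a zero $\delta_*$. Suppose that $H_*'(\delta_*)$ is Fredholm of index zero with kernel $\mathbb Rv$, and that $H_*''(\delta_*)[v,v]$ is outside its range. Choose coordinates in which $H_*'(\delta_*)=\operatorname{diag}(0,I)$ and the quadratic Taylor term $\Gamma$ of the first component satisfies $\Gamma(1,0)=1$.

If $H$ is $C^2$-close to $H_*$ and $\delta$ is a zero of $H$ close to $\delta_*$, block elimination by operators close to $I$ brings $H'(\delta)$ to the form $\operatorname{diag}(\sigma,I)$. Replacing $\alpha$ by $-\alpha$ if necessary, also in $\Gamma$, gives $\sigma\ge0$. The mean value theorem now yields (10) with a fixed $\rho$. When $\sigma>0$, the convergence is eventually at least cubic by Remark 1.

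### 2.4. Convergence at a Singular Solution

Let $Z=Z_1\times\dots\times Z_m$, and let $G=(G_1,\dots,G_m):X\to Z$ be $C^1$ with
$$G_i(tx)=t^{k_i}G_i(x)\qquad(t>0).$$
We assume that $k:=k_m>1$ and that, for each $i<m$, either $k_i=1$ or $2\le k_i\le k-1$. Any integers $1\le k_1<\dots<k_m$ with $k_m>1$ qualify. Components of degree one are linear, and invariance gives $T(tx)=tT(x)$ for $t>0$.

Put $\Sigma=\{x:G_i(x)=0\text{ for all }i<m\}$. A unit vector $v\in\Sigma$ is *admissible* if $G$ is $C^2$ near $v$ and $G'(v)$ is invertible.

We replace (3) by the following condition. For each $0<t<\rho$, where $U(\delta,\rho)\subseteq D$, there is an isomorphism $R_t:Y\to Z$ such that
$$\|R_tH'(\delta+tx)-G'(x)\|\le\xi_0(t)\qquad(\|x\|<1). \tag{12}$$
Here $\xi_0$ is nondecreasing and $\xi_0(0+)=0$. Condition (3) has this form with $G$ the identity and $R_t=H'(\delta)^{-1}$. For $\varrho\ge1$ and $\varrho t<\rho$, homogeneity shows that $R=\operatorname{diag}(\varrho^{k_i-1})R_{\varrho t}$ satisfies
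$$\|RH'(\delta+tx)-G'(x)\|\le\varrho^{k-1}\xi_0(\varrho t)\qquad(\|x\|<\varrho). \tag{13}$$

Define
$$\beta=1-\frac2{3k},\qquad q=\beta^{k-1},\qquad\zeta=1-\frac{W(q)}k,\qquad\kappa=\zeta-\frac{V(q)\zeta^k}k. \tag{14}$$

**Lemma 3.** *We have $0<\kappa<\zeta<1-1/k$. Every admissible $v$ is good, and its step is $y=\beta v$, $z=\zeta v$, $T(v)=\kappa v$. For each $i<m$ there is a number $\mu_i$ such that*
$$G_i'(v)T'(v)=\mu_iG_i'(v),\qquad|\mu_i|<\kappa.$$

**Proof.** *The constants.* From $\ln(1/\beta)\le2/(3k-2)$ we get $q>\exp(-2/3)>0.51$. The logarithmic mean lies between the geometric and arithmetic means, so
$$\ln\frac1q\le\frac{2(k-1)}{\sqrt{3k(3k-2)}}<\frac{4(k-1)}{4k-1}\le\ln\frac{6k-3}{2k+1}.$$
The middle inequality is equivalent to $20k^2-16k-1>0$. Thus $q>(2k+1)/(6k-3)$, which means $W_{III}(q)<k$. By (5) and (6), $0<\zeta<1-1/k\le\beta^{3/2}$.

For $0\le j\le k-1$ and $p=\beta^j$, the inequality $1+p\ge2\sqrt p$ now gives
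$$V(p)\zeta^j\le\frac{4-2p}{1+p}\,p^{3/2}\le p(2-p)\le1. \tag{15}$$
Taking $j=k-1$ shows that $\zeta>\kappa\ge\zeta(1-1/k)>0$.

*The step from $v$.* Euler's identity gives $G'(v)v=kG(v)$. Hence $y=\beta v$ and
$$C_0:=G'(v)^{-1}G'(\beta v)=G'(v)^{-1}\operatorname{diag}(\beta^{k_i-1})G'(v).$$
The diagonal entries lie in $[q,1]$, so the required inverses exist. Also $C_0v=qv$. It follows that $z=\zeta v$, $G(z)=\zeta^kG(v)$ and $T(v)=\kappa v$.

*Linearization.* If $k_i=1$, then $\mu_i=0$ by (9). Otherwise put
$$j=k_i-1\ge1,\qquad d=k-1-j\ge1,\qquad\theta=j/k,\qquad p=\beta^j.$$
Write $\langle x\rangle=G_i'(v)x$. Then $\langle v\rangle=0$, $\langle C_0x\rangle=p\langle x\rangle$ and $G_i''(v)[x,v]=j\langle x\rangle$. Start the step at $v+sw$, and let dots denote derivatives at $s=0$.

Let $u=A^{-1}G(x)$. Differentiating the $i$-th row of $G'(x)u=G(x)$ gives $\langle\dot u\rangle=(1-\theta)\langle w\rangle$. Therefore
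$$\langle\dot y\rangle=\tfrac{1+2\theta}3\langle w\rangle=(\beta-d(1-\beta))\langle w\rangle.$$
The $i$-th row of $G'(x)Cv=G'(y)v$ gives
$$\langle\dot Cv\rangle=j\beta^{j-1}\langle\dot y\rangle-jq\langle w\rangle=-j\omega(p-q)\langle w\rangle,\qquad\omega=\frac{d(1-\beta)}{\beta(1-\beta^d)}-1.$$
For $F=W$ or $F=V$ we have
$$\langle F(C)^{\cdot}\,v\rangle=\frac{F(p)-F(q)}{p-q}\langle\dot Cv\rangle=j\omega(F(q)-F(p))\langle w\rangle.$$
Indeed, the first equality holds for $C$ and for its resolvents, and it is preserved by sums and products.

Consequently $\langle\dot z\rangle=\chi\langle w\rangle$, where
$$\chi=1-(1-\theta)W(p)-\theta\omega(W(q)-W(p)).$$
The vector $\tilde u=A^{-1}G(z)$ equals $\zeta^kv/k$ at $s=0$. The $i$-th row of $G'(x)\tilde u=G(z)$ gives $\langle\dot{\tilde u}\rangle=(\zeta^j\chi-\theta\zeta^k)\langle w\rangle$. Differentiating $T=z-V(C)\tilde u$, we obtain
$$\mu_i=\chi(1-V(p)\zeta^j)+\theta\zeta^kJ,\qquad J=V(p)-\omega(V(q)-V(p)). \tag{16}$$

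*The bound $\mu_i>-\kappa$.* Since $d\beta^{d-1}(1-\beta)\le1-\beta^d\le d(1-\beta)$ and $1/q<2$,
$$0\le\omega\le\beta^{-d}-1\le2^{d/(k-1)}-1\le\frac d{k-1}\le1-\theta.$$
By (6), $0\le J\le V(p)$. Bernoulli's inequality gives $p\ge1-2\theta/3$, so (5) and (6) imply $(1-\theta)W(p)\le1-\theta/2$. Hence
$$\chi\ge\tfrac12\theta-\tfrac32\theta(1-\theta)\ge-\tfrac16,$$
and $\mu_i\ge-\frac16$ by (15) and (16). The same Bernoulli estimate with $j=k-1$ gives $W(q)\le(k+1)/2$. As $k\ge3$ here, we get $\zeta\ge\frac13$ and $\kappa\ge\frac29>\frac16$.

*The bound $\mu_i<\kappa$.* We claim that $W(q)\le(d+1)W(p)$. For Methods I and II this follows from (6). For Method-III, use $p-q\le\beta d(1-\beta)$ to obtain
$$\frac{W(q)}{W(p)}\le\frac{3p-1}{3q-1}\le1+\frac{2\beta d}{k(3q-1)}\le1+d,$$
because $2\beta/k\le14/27<0.53<3q-1$ for $k\ge3$.

Since $1-\theta=(d+1)/k$, the claim implies $\chi\le\zeta$. Also $V(q)/k\le(1-\theta)V(p)$ by (6). Therefore
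$$\kappa-\mu_i=(\zeta-\chi)(1-V(p)\zeta^j)+V(p)\zeta^{j+1}-\zeta^k\Big(\frac{V(q)}k+\theta J\Big)\ge V(p)(\zeta^{j+1}-\zeta^k)>0.\qquad\square$$

**Theorem 3.** *Suppose that (12) holds, with $G$ as above.*

*(a) Let $v$ be admissible, and assume the Dini condition $\int_0\xi_0(t)\,dt/t<\infty$. There are $r,\gamma>0$, depending only on $G,v,\xi_0,\rho$, such that (2) is well defined from every point*
$$x_0=\delta+tw,\qquad0<t<r,\quad\|w\|=1,\quad\|w-v\|<\gamma,$$
*and $\kappa^{-n}(x_n-\delta)$ converges to a nonzero vector.*

*(b) Let $\dim X<\infty$ and $\Sigma\ne\{0\}$, and let every unit vector of $\Sigma$ be admissible. Without the Dini condition, there are $r,\gamma>0$ such that (2) is well defined from every $x_0=\delta+tw$ with $0<t<r$, $\|w\|=1$ and $\operatorname{dist}(w,\Sigma)<\gamma$, and*
$$\|x_{n+1}-\delta\|/\|x_n-\delta\|\to\kappa.$$
*For $m=1$, these starting points form a punctured ball.*

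*(c) The Dini condition in (a) cannot be weakened. For each $\xi_0$ violating it and each method, there is a map $H$ on $\mathbb R^2$ satisfying (12), with an admissible $v$, for which the method breaks down from points $\delta+tv$ with arbitrarily small $t>0$.*

**Proof.** *One step.* Define $\eta(x)=\max_{i<m}\|G_i(x)\|/\|x\|^{k_i}$, with $\eta=0$ if $m=1$. Let $v$ be admissible and let $w$ be a nearby unit vector. The inverse function theorem gives $\bar w$ near $v$ with $G(\bar w)=(0,\dots,0,G_m(w))$. Then $\bar w\in\Sigma$ and $\|w-\bar w\|=O(\eta(w))$. By Lemma 3 and homogeneity, $T(\bar w)=\kappa\bar w$.

Both $T$ and $G$ are $C^1$. As $w\to v$, we therefore have, for $i<m$,
$$\begin{aligned}T(w)&=\kappa\bar w+T'(v)(w-\bar w)+o(\eta(w)),\\ G_i(w)&=G_i'(v)(w-\bar w)+o(\eta(w)),\\ G_i(T(w))&=\kappa^{k_i-1}\mu_iG_i(w)+o(\eta(w)).\end{aligned}$$
Choose $\nu\in(0,1)$ larger than every $|\mu_i|/\kappa$. Since $\|T(w)\|\to\kappa$, it follows that $\eta(T(w))\le\nu\eta(w)$ and $\|T(w)-\kappa w\|=O(\eta(w))$ near $v$.

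Write $x_n-\delta=t_nw_n$ with $\|w_n\|=1$, and put $\eta_n=\eta(w_n)$ and $\varepsilon_n=\xi_0(2t_n)$. The function $\eta$ is Lipschitz near $\kappa v$. Lemma 2 and (13), with $\varrho=2$, thus give a neighborhood $\mathcal V$ of $v$ and a constant $K$ such that
$$\Big\|\frac{x_{n+1}-\delta}{t_n}-\kappa w_n\Big\|\le K(\eta_n+\varepsilon_n),\qquad\eta_{n+1}\le\nu\eta_n+K\varepsilon_n, \tag{17}$$
whenever $w_n\in\mathcal V$ and $t_n<r$, for a sufficiently small $r$. Shrink $\mathcal V$ and $r$ so that $K(\eta_n+\varepsilon_n)\le\frac12\min\{\kappa,1-\kappa\}$. Then $0<t_{n+1}\le\vartheta t_n$, where $\vartheta=(1+\kappa)/2$.

(a) The Dini condition implies that $E(r)=\sum_{n\ge0}\xi_0(2\vartheta^nr)$ tends to $0$ with $r$. If $w_0,\dots,w_N\in\mathcal V$, then (17) gives
$$\sum_{n\le N}(\eta_n+\varepsilon_n)\le\frac{\eta_0+KE(r)}{1-\nu}+E(r),\qquad\|w_{n+1}-w_n\|\le\frac{2K}\kappa(\eta_n+\varepsilon_n)\quad(n\le N).$$
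Since $\eta_0=O(\gamma)$, sufficiently small $r$ and $\gamma$ force $w_{N+1}\in\mathcal V$, independently of $N$. Hence all steps are defined.

The vectors $e_n=\kappa^{-n}(x_n-\delta)$ satisfy $\|e_{n+1}-e_n\|\le b_n\|e_n\|$, where $b_n=K(\eta_n+\varepsilon_n)/\kappa\le\frac12$ is summable. They therefore converge to a nonzero limit.

(b) Finitely many neighborhoods $\mathcal V$ cover the unit sphere of $\Sigma$. By compactness, (17) holds with common constants on $\{\|w\|=1:\eta(w)\le\eta_*\}$ for some $\eta_*>0$. Take $\eta_*$ and $r$ so small that
$$K\xi_0(2r)\le(1-\nu)\eta_*,\qquad K(\eta_*+\xi_0(2r))\le\tfrac12\min\{\kappa,1-\kappa\}.$$
This set of directions is then invariant, and $t_n\le\vartheta^nt_0$. Hence $\varepsilon_n\to0$ and $\eta_n\to0$, and (17) gives the ratio $\kappa$.

(c) Take $m=1$, $k=2$, $\delta=0$, $v=(1,0)$ and $G(\alpha,h)=(\alpha^2,2\alpha h-h^2)$. Here $\kappa<\zeta<\beta=\frac23$ and $V(q)=\frac85$. Choose a smooth function $\psi$ with compact support in $(\kappa,\beta)$ and $\psi(\zeta)=1$. Set $H=G-(0,\phi(\alpha))$, where
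$$\phi(\alpha)=\sum_{j\ge j_0}c_j\kappa^{2j}\psi(\kappa^{-j}\alpha),\qquad0\le c_j\le\frac{\kappa\,\xi_0(\kappa^{j+1})}{\|\psi'\|_\infty},$$
and $\kappa^{j_0}<\rho$. The supports are disjoint and $|\phi'(\alpha)|\le\alpha\xi_0(\alpha)$ for $0<\alpha<\rho$. Thus $H$ is $C^1$ and satisfies (12) with $R_t=t^{-1}I$.

Start from $\kappa^j(1,s)$ with $0\le s<1$. The perturbation affects only the value $H(z)$, and the next iterate is $\kappa^{j+1}(1,s^+)$ with
$$s^+=s+\frac{4c_j}{5\kappa(1-s)}.$$
Failure of the Dini condition means that $\sum_j\xi_0(\kappa^j)=\infty$. Starting with $s=0$, choose successive $c_j$ maximal until $s^+$ would reach or exceed $1$, and adjust the last one so that $s^+=1$. At that iterate $\det H'=4\alpha(\alpha-h)=0$. Repeating this construction on successive blocks of indices proves (c). □

**Remark 3.** Suppose that $H=(H_1,\dots,H_m)$ is smooth and that $G_i$ is the first nonzero Taylor term of $H_i$ at $\delta$. Then (12) holds with $R_t=\operatorname{diag}(t^{1-k_i})$ and $\xi_0(t)=O(t)$. For the degrees $1$ and $2$, admissibility is the usual 2-regularity along a kernel direction. Part (a) does not restrict the dimension of the kernel, and it does not assume that $\delta$ is isolated.

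## 3. Numerical Examples

Table 2 lists the ratio (14). For comparison, its last column gives the ratio of two Newton steps at a scalar root of multiplicity $k$. These two steps use as many evaluations of $H$ and $H'$ as one step of (2).

**Table 2.** Values of $\kappa$, rounded to four decimals.

| $k$ | Method-I | Method-II | Method-III | $(1-1/k)^2$ |
|---|---|---|---|---|
| 2 | 0.2227 | 0.2280 | 0.2000 | 0.2500 |
| 3 | 0.4177 | 0.4247 | 0.3800 | 0.4444 |

**Example 1.** For the integral equation in [1, Example 1], condition (3) holds with $\xi_0(t)=7.5t$. Theorem 1 gives $r>0.033$ for all three methods. The radii reported in [1] are about $0.006$.

**Example 2.** Identify $C[0,1]$ with $\mathbb R\times X_1$ by writing $x=\alpha+h$ with $\int_0^1h=0$. For $\sigma\ge0$ let
$$H(x)=x-(1-\sigma)\int_0^1x+x^2,\qquad\delta=0.$$
The constant $-\sigma$ is also a solution. For $\sigma>0$, no convergence ball around $0$ can therefore have radius greater than $\sigma$.

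On the other hand, $H_0=\sigma\alpha+\Gamma(x)$ with $\Gamma(x)=\alpha^2+\int_0^1h^2$, and $\|H_1'(x)-\Pi\|\le8\|x\|$. Thus (10) holds with $\rho=\varepsilon/8$. Theorem 2 gives a single sector of convergence for all $\sigma\ge0$.

**Example 3.** For the function (4), take $G(x)=x^3$ and $R_t=(t^2\ln t^2)^{-1}$. Then
$$R_tf'(tx)-3x^2=\frac{3x^2\ln x^2+2x^2+5t^2x^4-4tx^3}{\ln t^2},$$
so (12) holds with $\xi_0(t)=7/|\ln t|$ for $t<\frac12$. By Theorem 3(b), the methods converge from a punctured neighborhood of $0$. The convergence is linear, with the ratios in the row $k=3$ of Table 2.

**Example 4.** On $\mathbb R^3$ let $H(x)=(x_1+x_3^2,\ x_2x_3+x_1^3,\ x_3^3+x_2^4)$. The root $0$ is not 2-regular along any direction. However, (12) holds with $G(x)=(x_1,x_2x_3,x_3^3)$ and $\xi_0(t)=4t$. The vector $v=(0,0,1)$ is admissible, since $G'(v)=\operatorname{diag}(1,1,3)$. Theorem 3(a) applies with $k=3$.

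## 4. Basins of Attraction

Let $\dim X<\infty$, and let $\mathcal B$ be the set of points from which (2) is well defined and converges to $\delta$. Write
$$\Delta(t)=\frac{\operatorname{vol}(\mathcal B\cap U(\delta,t))}{\operatorname{vol}U(\delta,t)}.$$

**Theorem 4.** *(a) Under the assumptions of Theorem 3(a), suppose that $G$ is polynomial and that all its degrees belong to $\{1,k\}$. Then $\Delta(t)\to1$ as $t\to0$.*

*(b) For each $\Gamma$ and each $\Delta_0<\frac12$ there are $\varepsilon,c>0$ such that (10) implies $\Delta(t)\ge\Delta_0$ for all $t>0$ with $\sigma/c\le t\le c\rho$.*

**Proof.** (a) The map $T$ is rational and is defined at the admissible vector $v$. It is therefore defined outside a proper algebraic set, and by (9) it takes values in $\Sigma$. The rational function $\det G'(T(w))$ is nonzero at $v$, so it too vanishes only on a null set. Also $G'(0)$ is singular. Hence almost every direction $w$ is good, with $T(w)$ a positive multiple of an admissible vector.

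Choose a compact set $\mathcal K$ of such unit vectors whose cone fills as large a fraction of the unit ball as desired. For $w\in\mathcal K$, Lemma 2 and (13) show that, if $w'$ is near $w$ and $t$ is small, the step from $\delta+tw'$ lands in a sector of Theorem 3(a). A finite cover of $\mathcal K$ gives a common bound for $t$. This proves (a).

(b) Apply the same argument to $G^0=(\Gamma,\Pi)$, for which $(1,0)$ is admissible. It gives $T(w)=(\alpha(w),0)$ with $\alpha(w)\ne0$ almost everywhere. Since $G^0(-x)=\operatorname{diag}(1,-I)G^0(x)$, the map $T$ is odd. Thus $\alpha(w)>0$ on half of all directions. Choose a compact set $\mathcal K$ of these directions whose cone has volume fraction greater than $\Delta_0$, and choose $\varrho$ in Lemma 2 uniformly on $\mathcal K$.

Let $\sqrt c\,t\le s\le t$. For small $c$, condition (10) gives
$$\|\operatorname{diag}(s^{-1},I)H'(\delta+sx)-(G^0)'(x)\|\le\sqrt c+\varepsilon(\sqrt c+\varrho)\qquad(\|x\|<\varrho).$$
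If $\varepsilon$ and $c$ are small, Lemma 2 shows that the step from $\delta+sw$, $w\in\mathcal K$, lands in the sector of Theorem 2. The omitted inner ball has volume fraction $c^{(\dim X)/2}$, which is arbitrarily small. □

The number $\frac12$ cannot be increased. For $H(\alpha,h)=(\sigma\alpha+\alpha^2,h)$ with $\sigma>0$, reflecting (11) shows that the half-space $\alpha<-\sigma$ is attracted to the other solution $(-\sigma,0)$.

## 5. Conclusions

At a regular solution, the conclusions of [1] hold with a strictly larger radius and without the functions $\xi$ and $\xi_1$. Near a simple fold, the methods converge from a sector that does not shrink as the derivative degenerates. At a singular solution with an admissible direction, they converge with the exact ratio (14) under a Dini condition that is sharp in general.

The radius in Theorem 1 is explicit, but we do not claim that it is optimal. The constants in Theorems 2–4 that describe the size of the domains are not given in closed form. Singular solutions without an admissible direction, and the density of the basin for more general lists of degrees, are not covered.
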